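# Limits of loss estimation for sliding-window-based denoisers

Claude

*Autonomous unpublished manuscript*

**Keywords:** universal denoising, loss estimation, concentration inequalities, random coding

***Abstract*—We determine how reliably the loss of a window denoiser can be estimated from the noisy sequence when every estimator is allowed. We assume an invertible channel with positive entries, a nondegenerate loss function such as the Hamming loss, a sufficiently small fixed tolerance, and a window parameter $2\le k\le n/4$, where $n$ is the sequence length. For the worst fixed sliding window denoiser, the minimax probability of an estimation error is $\exp(-\Theta(n\log k/k))$. For sliding-window-based denoisers, whose rule may depend on the whole noisy sequence, there is a threshold set by the maximum output entropy $H$ of the channel. The probability keeps the same form when $2kH\le(1-\epsilon)\log n$, and it is $\Theta(\log n/\sqrt n)$ when $2kH\ge(1+\epsilon)\log n$. If the channel is also doubly stochastic on $M$ symbols, super-polynomial concentration at every tolerance is possible exactly when $M^{2k}=o(n)$.**

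**For such channels, the concentration theorem of Ordentlich, Viswanathan and Weinberger can thus be improved by a factor $k$ in its condition $kM^{2k}=o(n)$ and by a factor $\log k$ in its exponent $n/k$, and no further. We also give an invertible channel with zero entries on which the exponent $n/k$ is already optimal.**

## I. Introduction

A denoiser observes the output $z^n$ of a known discrete memoryless channel and reconstructs the input $x^n$. Its loss depends on $x^n$, so a user who wants to compare denoisers, or to tune the window parameter $k$ of the DUDE [1], has to estimate that loss from $z^n$. An unbiased estimator was given in [2]. For a fixed sliding window denoiser of order $k$, its probability of missing the loss by a given amount has an exponent of order at least $n/k$, provided $k=o(n/\log n)$ [3].

Ordentlich, Viswanathan and Weinberger [4] considered *sliding-window-based* denoisers, which inspect all of $z^n$ before choosing a sliding window rule. The DUDE is an example. They showed that the unbiased estimator can miss the loss of the zero-order DUDE by a constant with probability $\Omega(n^{-1/2})$. They then showed that a modified estimator recovers the exponent $n/k$ for every sliding-window-based denoiser, provided $kM^{2k}=o(n)$, where $M$ is the alphabet size [4, Theorem 2]. Their aim was super-polynomial concentration for windows as long as any constant multiple of $\log n$.

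The use of loss estimates for twice-universal denoising was developed in [5]. Ordentlich [6] proved that the unbiased estimator is consistent in mean square for fixed windows of length $o(n)$, and that it is inconsistent for some denoisers based on parities. For the binary symmetric channel, he also gave a consistent estimator of the loss of a randomly smoothed version of any denoiser. The negative results of [4] and [6] concern one particular estimator, and the lower bounds of [7] concern regret. We know of no earlier lower bound on these error probabilities that applies to all estimators.

We prove such bounds and match them. Until Section VI, the channel is invertible with positive entries, the loss is nondegenerate, and the tolerance is a small constant. Let $H$ be the largest entropy of a single channel output.

In Section III we build denoisers from random codes whose rate equals the mutual information. For some fixed sliding window denoiser, every estimator fails with probability at least $\exp(-Cn\log k/k)$ on some clean sequence. Once $2kH\ge(1+\epsilon)\log n$, there is a sliding-window-based denoiser for which this probability is $\Omega(\log n/\sqrt n)$. For doubly stochastic channels, $M^{2k}\ge\epsilon n$ is enough. Beyond the threshold, then, the polynomial tail found in [4] returns with an extra logarithm, and no change of estimator removes it.

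In Section IV we show that failure probability $O(\log n/\sqrt n)$ is attainable for the actual loss of every denoiser. In Section V we apply that result to short blocks. This gives the exponent $n\log k/k$ for fixed denoisers, and for sliding-window-based denoisers below the threshold. Section VI shows that both upper bounds can fail when the channel has zero entries.

Our lower bounds apply to the classes of denoisers treated in [3] and [4, Theorem 2]. They are not lower bounds for the DUDE itself.

## II. Notation and preliminaries

The clean, noisy and reconstruction alphabets are a set $\mathcal A$ of size $M\ge2$. Logarithms are natural. The channel matrix $\mathbf\Pi$ is invertible and, except in Section VI, has positive entries. Its largest entry is $q<1$. We write $\mathbf\Pi(x,z)$ also for the transition probability between words. Let
$$H=\max_P H(P\mathbf\Pi),$$
where $P$ ranges over input distributions. The channel is *balanced* if some $P$ of full support makes $P\mathbf\Pi$ uniform. Doubly stochastic channels, including the binary symmetric channel, are balanced.

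The loss function $\Lambda$ is scaled to take values in $[0,1]$ and is extended additively to words. We assume it is *nondegenerate*, meaning that $\Lambda(a,c)$ is not the sum of a function of $a$ and a function of $c$. Equivalently, there are symbols $u,v$ for which
$$d(a)=\Lambda(a,u)-\Lambda(a,v)$$
is not constant. We fix such $u$ and $v$.

Throughout, $2\le k\le n/4$. A *table* is a map $g:\mathcal A^{2k+1}\to\mathcal A$, and its loss is
$$L_g(x^n,z^n)=\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(x_i,g(z_{i-k}^{i+k})\big).$$
A *sliding window denoiser* uses one fixed table. A *sliding-window-based denoiser* uses a table that is an arbitrary function of $z^n$. These classes are denoted by $\mathcal S_k\subset\tilde{\mathcal S}_k$. For a denoiser $\hat X$ with loss $L_{\hat X}$, define
$$p(\hat X,\tau)=\inf_{\hat L:\mathcal A^n\to\mathbb R}\ \max_{x^n}\ \Pr\big(|\hat L(Z^n)-L_{\hat X}(x^n,Z^n)|\ge\tau\big).$$
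The estimator may depend on the denoiser in any way. Let $p_{n,k}(\tau)$ and $\tilde p_{n,k}(\tau)$ be the maxima of $p(\hat X,\tau)$ over $\mathcal S_k$ and $\tilde{\mathcal S}_k$.

For every invertible channel, [3, Lemma 2] and [4, Theorem 2] give a constant $c_0>0$ such that
$$p_{n,k}(\tau)\le 2(k+1)\,e^{-c_0\tau^2(n-2k)/(k+1)},\tag{1}$$
$$\tilde p_{n,k}(\tau)\le 2(k+1)M^{M^{2k+1}}e^{-c_0\tau^2(n-2k)/(k+1)}.\tag{2}$$

Constants, including those in $O(\cdot)$, may depend on $\mathbf\Pi$, $\Lambda$ and fixed parameters such as $\tau$, $\epsilon$ and $P$. They never depend on a length, a clean sequence or a denoiser.

We use the inequalities of Hoeffding, Bernstein and Berry–Esseen for independent bounded summands, and two elementary facts. First, suppose the symbols of a sequence are independent and each takes any given value with probability at most $q'$. For two windows of length $w$ at different, possibly overlapping, positions,
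$$\Pr(\text{the windows are equal})\le (q')^{w}.\tag{3}$$
This follows by revealing the symbols from left to right. Second, if the probabilities of some independent events sum to at most $\mu$, the Chernoff bound gives
$$\Pr(\text{at least }t\text{ of the events occur})\le(e\mu/t)^t.\tag{4}$$

## III. Pathological denoisers

We begin with one block of length $b$. Let $G\subset\mathcal A^b$. Call a map $f:G\to\mathcal A^b$ *$(\alpha,\gamma)$-ambiguous* if there are a distribution $\nu$ on $\mathcal A^b$ and a function $s:G\to\mathbb R$ such that, for $X\sim\nu$ with channel output $Z$,
$$\sum_{z\in G}\min\Big\{\Pr\big(Z=z,\ \Lambda(X,f(z))\le s(z)\big),\ \Pr\big(Z=z,\ \Lambda(X,f(z))\ge s(z)+\gamma b\big)\Big\}\ge\alpha.\tag{5}$$

Our map is based on the most likely word of a random code. Ambiguity arises when that word is more likely than each competitor but less likely than all competitors together. This happens over a range of log-likelihoods of width $\Theta(\log b)$, while the log-likelihood fluctuates on the scale $\sqrt b$. The Berry–Esseen estimate used to control the competitors is standard in channel coding; see [8, Lemma 47].

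*Lemma 1:* Let $P$ have full support and let $Q=P\mathbf\Pi$. There are $c,\gamma>0$ such that the following holds for all large $b$. Suppose $Q^b(G)\ge1/2$, and each $z\in G$ is assigned a set $I(z)\subset\{1,\dots,b\}$ of size at least $b/2$. Then there is a $(c\log b/\sqrt b,\gamma)$-ambiguous map $f$ on $G$ with $f(z)[i]=v$ for all $i\notin I(z)$.

*Proof:* Let $J>0$ be the mutual information of the channel under $P$, and let $R=\lceil e^{bJ}\rceil$. For a given $z$, put
$$Y(x)=\frac{\mathbf\Pi(x,z)}{R\,Q^b(z)},\qquad \rho(x)=R\,P^b(x)Y(x).$$
Thus $\rho$ is the posterior under the prior $P^b$, and it is a product distribution.

Under $\rho$, the variable $\log(RY)$ is a sum of $b$ independent bounded terms. Its mean and variance are additive functions of the symbols of $z$. Averaged over $z\sim Q^b$, the mean is $bJ$. The averaged variance is a positive multiple of $b$, because some column of $\mathbf\Pi$ is not constant. By Chebyshev's inequality there is $G'\subset G$, with $Q^b(G')\ge1/4$, on which $\log Y$ has mean $O(\sqrt b)$ and variance $\Theta(b)$, uniformly.

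Fix $z\in G'$ and set $\beta=b^{-1/4}$. The distribution function of $\log Y$ is within $O(b^{-1/2})$ of the normal one with the same mean and variance. Hence there are $c_1,C_1>0$ such that, for large $b$ and all $t>0$,
$$\rho(Y\le\beta)\ge c_1,\qquad \rho(\beta<Y\le\sqrt\beta)\ge\frac{c_1\log b}{\sqrt b},\qquad \rho(t<Y\le et)\le\frac{C_1}{\sqrt b}.\tag{6}$$

For a word $y$, define $y^*$ by $y_i^*=u$ if $i\in I(z)$ and $d(y_i)=\min d$, and $y_i^*=v$ otherwise. Say that $x$ is *separated from* $y$ if
$$\Lambda(x,y^*)\ge\Lambda(y,y^*)+\gamma b.$$
Let $X,X'$ be independent with law $\rho$. Then $\Lambda(X',X^*)-\Lambda(X,X^*)$ is a sum of independent terms in $[-1,1]$. Terms outside $I(z)$ have mean zero. A term in $I(z)$ has mean
$$\Pr\big(d(X_i)=\min d\big)\cdot E\big[d(X_i')-\min d\big].$$
This depends only on $z_i$, and it is positive because the posterior has full support. Define $4\gamma$ to be its smallest value.

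The sum has mean at least $2\gamma b$, so $X'$ is separated from $X$ except with probability $e^{-\gamma^2b/2}$. Let
$$D=\big\{y:\ \beta<Y(y)\le\sqrt\beta,\ \ \rho(\{x:x\text{ is not separated from }y\})\le c_1/2\big\}.$$
Markov's inequality and (6) give $\rho(D)\ge c_1\log b/(2\sqrt b)$ for large $b$.

Now draw codewords $X^{(1)},\dots,X^{(R)}$ independently from $P^b$, and let $\nu$ be their empirical distribution. For each $z\in G$, take a codeword $y$ that maximizes $Y$, and set $f(z)=y^*$ and $s(z)=\Lambda(y,y^*)$.

Given the code, the probability of sending index $j$ and receiving $z$ is $Q^b(z)Y(X^{(j)})$. Let $\mathcal E_j$ be the event that
$$\max_{l\ne j}Y(X^{(l)})<Y(X^{(j)})\le\sum_{l:\ X^{(l)}\text{ separated from }X^{(j)}}Y(X^{(l)}).$$
These events are disjoint. On $\mathcal E_j$, the term of (5) indexed by $z$ is at least $Q^b(z)Y(X^{(j)})$. The expectation of that term over the code is therefore at least
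$$Q^b(z)\,R\,E\big[Y(X^{(1)})1_{\mathcal E_1}\big]=Q^b(z)\sum_y\rho(y)\Pr(\mathcal E_1\mid X^{(1)}=y).\tag{7}$$

Take $z\in G'$ and $y\in D$. By (6), the probability that some other codeword has $Y>\beta$ is at most
$$R\,P^b(Y>\beta)=E_\rho\big[Y^{-1}1\{Y>\beta\}\big]\le\frac{C_1}{\beta\sqrt b}\sum_{j\ge0}e^{-j}=O(b^{-1/4}).$$
Next, the sum
$$V=\sum_{l\ge2}Y(X^{(l)})\,1\{Y(X^{(l)})\le\beta,\ X^{(l)}\text{ separated from }y\}$$
has mean at least $(1-1/R)c_1/2\ge c_1/4$ and variance at most $\beta$. So $V\ge\sqrt\beta$ except with probability $O(\beta)$. It follows that $\Pr(\mathcal E_1\mid X^{(1)}=y)\ge1/2$ for large $b$.

Summing (7) over $G'$ shows that the left side of (5) has expectation at least $c_1\log b/(16\sqrt b)$. Some code attains this value. ∎

The next lemma turns ambiguous blocks into a lower bound. It holds for any channel.

*Lemma 2:* Let $f$ be $(\alpha,\gamma)$-ambiguous on $G\subset\mathcal A^b$. Choose $N$ disjoint intervals of length $b$ in $\{k+1,\dots,n-k\}$. Fix the clean symbols outside them, and let $\mathcal T$ be an event determined by the noisy symbols outside them. Suppose that, whenever $\mathcal T$ holds and the noisy words $z^{(1)},\dots,z^{(N)}$ on the intervals all lie in $G$, the output of $\hat X$ on each interval $j$ differs from $f(z^{(j)})$ in at most $\gamma b/4$ places. Then
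$$p\Big(\hat X,\frac{\gamma Nb}{4n}\Big)\ge\Pr(\mathcal T)\,\alpha^N.$$

*Proof:* Draw the clean words on the intervals independently from $\nu$. Fix a noisy sequence as in the statement. The loss outside the intervals is then determined.

Consider the event that every interval satisfies the first loss inequality in (5), and the event that every interval satisfies the second. The values of $L_{\hat X}$ on these two events are separated by at least $\gamma Nb/(2n)$. Any estimate is therefore wrong by at least $\gamma Nb/(4n)$ throughout one of them.

The joint probability of either event with this noisy sequence is at least the probability of the outside symbols times the product of the $N$ minima in (5). Summing over the noisy sequences gives an average error probability of at least $\Pr(\mathcal T)\alpha^N$. The maximum over clean sequences is at least this average. ∎

*Theorem 3:* There are $\tau_0,C>0$ such that, for all $2\le k\le n/4$,
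$$\tilde p_{n,k}(\tau_0)\ge p_{n,k}(\tau_0)\ge\exp(-Cn\log k/k).$$

*Proof:* Let $\pi>0$ be the smallest entry of $\mathbf\Pi$. Suppose first that $k$ exceeds a large constant. Put $b=\lfloor k/2\rfloor$ and $r=\lceil\log(2b)/\log(1/q)\rceil$, so that $b+r\le k$. Take symbols $a\ne a'$ and call the word $a^{r-1}a'$ the *marker*. Two occurrences of the marker cannot overlap.

Let $P$ be uniform, and let $G$ consist of the words of length $b$ that contain no marker. Then $Q^b(G)\ge1-bq^r\ge1/2$. Lemma 1, with $I(z)=\{1,\dots,b\}$, supplies a map $f$ with $\alpha\ge1/k$.

Starting at position $k+1$, lay out $N=\lfloor(n-2k)/(b+r)\rfloor$ periods. Each has $r$ marker positions followed by an interval of length $b$. Then $N\le3n/k$ and $Nb\ge n/12$. Let $\mathcal T$ be the event that the noisy sequence shows the marker at the start of every period. For any choice of the clean symbols there, $\Pr(\mathcal T)\ge\pi^{rN}$.

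Define a table as follows. Find the last marker in the window that ends before the center. If it ends $t\le b$ places before the center, and the $b$ symbols after it form a word $z\in G$, output $f(z)[t]$. Otherwise output $v$.

When $\mathcal T$ holds and all interval words lie in $G$, this table finds the intended marker at every position of every interval. Lemma 2 gives
$$p_{n,k}(\gamma/48)\ge(\pi^r/k)^N\ge\exp(-Cn\log k/k).$$

For bounded $k$, note that one of the columns $u,v$ of $\Lambda$ is not constant, and use the table that always outputs that symbol. Two suitable constant clean sequences then have losses that differ by a fixed amount. Every noisy sequence has probability at least $\pi^n$ under both. Hence $p_{n,k}(\tau_0)\ge\pi^n$ for small $\tau_0$, which suffices. ∎

A table chosen after seeing $z^n$ can do much more. It can prescribe the output separately at every position whose window is unique, and so it can carry out one ambiguous map on a block of length proportional to $n$.

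*Theorem 4:* Fix $\epsilon\in(0,1)$. There are $\tau_1,c>0$ such that, for all large $n$,
$$\tilde p_{n,k}(\tau_1)\ge c\,\frac{\log n}{\sqrt n}$$
whenever (a) $2kH\ge(1+\epsilon)\log n$, or (b) the channel is balanced and $M^{2k}\ge\epsilon n$.

*Proof:* Let $k'\le k$ be the least integer satisfying the inequality in (a), or in (b), as the case may be. Then $k'=\Theta(\log n)$. For $z\in\mathcal A^b$ and $k'<i\le b-k'$, call $z_{i-k'}^{i+k'}$ the *short window* at $i$. Let $I(z)$ be the set of positions whose short window occurs only once in $z$. We choose $P$ and $b$ so that, under $Q^b$, each short window is repeated with probability at most $1/8$.

In case (b), take $P$ of full support with $Q$ uniform, and $b=\lfloor\epsilon n/8\rfloor$. By (3), the probability of a repetition is at most $bM^{-2k'-1}\le1/8$.

In case (a), take $b=\lfloor n/2\rfloor$ and $P$ of full support with $H(Q)\ge H\,(1+\epsilon/2)/(1+\epsilon)$. By the law of large numbers, with probability $1-o(1)$ the short window at $i$ is a word of probability at most $n^{-1-\epsilon/4}$. Such a word recurs at a disjoint location with probability at most $n^{-\epsilon/4}$. By (3), an overlapping recurrence has probability at most $4k'q^{2k'+1}=o(1)$.

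In both cases the expected number of positions outside $I(Z)$ is at most $b/8+2k'\le b/4$. So $G=\{z:|I(z)|\ge b/2\}$ has $Q^b(G)\ge1/2$, and Lemma 1 supplies $f$.

Let $z$ be the noisy word on positions $k+1,\dots,k+b$. If $z\in G$, the denoiser chooses the following table. A window whose central $2k'+1$ symbols equal the short window of $z$ at some $i\in I(z)$ is mapped to $f(z)[i]$. Every other window is mapped to $v$. If $z\notin G$, the table is arbitrary.

For $z\in G$, the output on the interval agrees with $f(z)$ except possibly at its $2k'=o(b)$ end positions. Apply Lemma 2 with $N=1$ and $\mathcal T$ the sure event, and recall that $b=\Theta(n)$. ∎

## IV. A loss estimator for arbitrary denoisers

We now show that the order $\log n/\sqrt n$ in Theorem 4 is exact. For arrays $F,F'\in\mathbb R^{b\times M}$, write
$$\langle F,F'\rangle=\frac1b\sum_{i=1}^b\sum_{a\in\mathcal A}F_i(a)F_i'(a),\qquad\|F\|^2=\langle F,F\rangle.$$
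Identify a word $x$ with its array of indicator vectors, so that $\|x\|=1$. If $F_i(a)=\Lambda(a,\hat x_i)$, then $\langle x,F\rangle$ is the normalized loss of $\hat x$.

The estimator adds a little noise to the data, as do those of [6] and, in a Gaussian model, [9]. Doing so reveals the loss at the perturbed sequence, which may be far from the loss at the observed one. We close this gap by running a perceptron backwards along a path of perturbations. The mistake bound is Novikoff's argument [10]. The use of a random stopping point is a standard device in online learning; see [11].

*Theorem 5:* For every $\tau\in(0,1)$ there is $C$ with the following property. For every $b\ge2$ and every map $F:\mathcal A^b\to[0,1]^{b\times M}$, there is $\hat L_F:\mathcal A^b\to[0,1]$ such that, for all $x\in\mathcal A^b$,
$$\Pr\big(|\hat L_F(Z)-\langle x,F(Z)\rangle|\ge\tau\big)\le C\frac{\log b}{\sqrt b}.$$

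*Proof:* We may assume that $b$ is large. Put $s=\lceil K\log b\rceil$ and $T=\lfloor\sqrt b/s\rfloor$, where the constant $K$ is chosen below.

Let $Z_0=Z$. To obtain $Z_t$ from $Z_{t-1}$, place each index in a set $S_t$ independently with probability $s/b$, and replace the symbols indexed by $S_t$ with independent uniform symbols. For $t\le T$, the word $Z_t$ is the output for $x$ of the memoryless channel
$$\mathbf\Pi_t(a,c)=(1-\epsilon_t)\mathbf\Pi(a,c)+\epsilon_t/M,\qquad\epsilon_t=1-(1-s/b)^t\le b^{-1/2}.$$
Write $F_t=F(Z_t)$, and for $t\ge1$ define
$$y_t=\frac Ms\sum_{i\in S_t}\sum_{a}\mathbf\Pi^{-1}(Z_{t-1,i},a)\,\mathbf\Pi(a,Z_{t,i})\,F_{t,i}(a).$$

We first show that $y_t$ estimates $\langle x,F_t\rangle$. Given $Z_t$, the pairs $(1\{i\in S_t\},Z_{t-1,i})$ are independent over $i$, and
$$\Pr(i\in S_t,\ Z_{t-1,i}=c\mid Z_t)=\frac{s}{bM}\,\frac{\mathbf\Pi_{t-1}(x_i,c)}{\mathbf\Pi_t(x_i,Z_{t,i})}.$$
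The matrices $\mathbf\Pi_{t-1}$ and $\mathbf\Pi_t$ are within $b^{-1/2}$ of the positive matrix $\mathbf\Pi$ in every entry. Hence
$$E[y_t\mid Z_t]=\langle x,F_t\rangle+O(b^{-1/2}).$$
The contribution of an index to $y_t$ has size $O(1/s)$ and is nonzero with conditional probability $O(s/b)$. The conditional variance is therefore $O(1/s)$. By Bernstein's inequality, for large enough $K$ the event
$$\mathcal E=\{|y_t-\langle x,F_t\rangle|>\tau/4\text{ for some }1\le t\le T\}$$
has probability at most $1/b$.

The *procedure of depth $j$* generates $Z_1,\dots,Z_j$ and sets $h_j=0$. For $t=j,\dots,1$ it computes $\Delta_t=y_t-\langle h_t,F_t\rangle$ and
$$h_{t-1}=\begin{cases}h_t+\dfrac{\tau}{4M}\,\mathrm{sgn}(\Delta_t)\,F_t,&|\Delta_t|>\tau/2,\\[1ex] h_t,&\text{otherwise.}\end{cases}$$
Its output is $\langle h_0,F_0\rangle$. Let $\phi_j(z)$ be the probability, given $Z_0=z$, that the output differs from $\langle x,F(z)\rangle$ by at least $\tau$.

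Consider one run of depth $T$, and let $A_t$ be the event $|\langle x-h_t,F_t\rangle|\ge\tau$. Outside $\mathcal E$, every update satisfies $\mathrm{sgn}(\Delta_t)\langle x-h_t,F_t\rangle>\tau/4$. Since $\|F_t\|^2\le M$, it lowers $\|x-h\|^2$ by at least
$$2\cdot\frac{\tau}{4M}\cdot\frac\tau4-\Big(\frac\tau{4M}\Big)^2M=\frac{\tau^2}{16M}.$$
The initial value of $\|x-h\|^2$ is $1$. Outside $\mathcal E$, every $A_t$ with $t\ge1$ also forces an update. Thus
$$\sum_{t=1}^T1_{A_t}\le16M/\tau^2\quad\text{outside }\mathcal E.\tag{8}$$

The array $h_t$ is exactly what the procedure of depth $T-t$ computes when started at $Z_t$. The perturbations form a time-homogeneous Markov chain, so $\Pr(A_t\mid Z_t=z)=\phi_{T-t}(z)$. Consequently
$$E\,\phi_{T-t}(Z_0)=E\big[1_{A_t}\,\omega_t(Z_t)\big],\qquad\omega_t(z)=\prod_{i=1}^b\frac{\mathbf\Pi(x_i,z_i)}{\mathbf\Pi_t(x_i,z_i)}.\tag{9}$$

We claim that $\omega^*=\max_{t\le T}\omega_t(Z_t)$ has a bounded second moment. The variables $\xi_i=1/(M\mathbf\Pi(x_i,Z_{0,i}))-1$ are independent, bounded and centered, and
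$$\log\omega_t(Z_0)=-\sum_i\log(1+\epsilon_t\xi_i)\le b^{-1/2}\Big|\sum_i\xi_i\Big|+O(1).$$
Each factor of $\omega_t$ is $e^{O(b^{-1/2})}$, and $Z_t$ differs from $Z_0$ in at most $W=\sum_{t\le T}|S_t|$ places. Therefore
$$\log\omega^*\le b^{-1/2}\Big|\sum_i\xi_i\Big|+O(1+W/\sqrt b).$$
The first term has bounded exponential moments by Hoeffding's lemma. The variable $W$ is independent of it and is binomial with mean at most $\sqrt b$. So $Ee^{\lambda W}\le\exp(\sqrt b\,(e^\lambda-1))=O(1)$ for $0\le\lambda=O(b^{-1/2})$. This proves the claim.

Choose the depth uniformly from $\{0,\dots,T-1\}$. By (8), (9) and the Cauchy–Schwarz inequality, the resulting randomized estimator fails with probability at most
$$\frac1T\,E\Big[\omega^*\sum_{t=1}^T1_{A_t}\Big]\le\frac{16M}{\tau^2T}E\omega^*+E[\omega^*1_{\mathcal E}]=O\Big(\frac{\log b}{\sqrt b}\Big).$$

Finally, let $\hat L_F(z)$ be a median of its output given $Z_0=z$, clipped to $[0,1]$. Whenever this value is wrong by at least $\tau$, so is the randomized output with conditional probability at least $1/2$. Removing the randomization thus costs at most a factor $2$. ∎

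Theorem 5 still applies if $F$ also depends on noisy symbols outside the block. Those symbols are independent of the block, so we apply the theorem for each of their values. Taking $b=n-2k$ gives, for all $k$ under consideration,
$$\tilde p_{n,k}(\tau)\le C\,\frac{\log n}{\sqrt n}.\tag{10}$$

## V. The optimal exponent

We next match Theorem 3. Fix $\tau\in(0,1)$ and choose $\eta>0$ with $9\eta+\sqrt{28M\eta}<\tau$. Choose an integer $m\ge1/\eta$ with $(Mq)^{2+1/m}<M^2$, and put $\theta=\eta^3/(48mM^2)$. Until the proof of Theorem 8, both $k$ and $n$ exceed sufficiently large constants.

Let $\ell=\lceil k/m\rceil$ and $w=\ell+2k$. Cut the positions $k+1,\dots,n-k$ into segments of length $\ell$. The remainder, of fewer than $\ell$ positions, contributes at most $\eta$ to the loss. Sort the segments into classes by their index modulo $2m+1$. The segments cover at least $n/4$ positions, so the number $B$ of segments in a nonempty class satisfies
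$$\ell B\ge n/(24m).\tag{11}$$

Fix such a class. A *block* is a segment together with $k$ positions on each side. The blocks of the class are disjoint, so their noisy words $Z^{(1)},\dots,Z^{(B)}\in\mathcal A^w$ are independent. Let $x^{(j)}\in\mathcal A^\ell$ be the clean word on segment $j$.

A *test* is a map $F:\mathcal A^w\to[0,1]^{\ell\times M}$. Using the inner product of Section IV with length $\ell$, define the bilinear averages
$$[x,F]=\frac1B\sum_j\langle x^{(j)},F(Z^{(j)})\rangle,\qquad[F',F]=\frac1B\sum_j\langle F'(Z^{(j)}),F(Z^{(j)})\rangle.$$
Every $\psi:\mathcal A^{2k+1}\times\mathcal A\to[0,1]$ defines a test by $F_\psi(z)_i(a)=\psi(z_i^{i+2k},a)$. For a table $g$, write $F_g$ for the test obtained from $\psi(\cdot,a)=\Lambda(a,g(\cdot))$. Then $[x,F_g]$ is the average loss of $g$ on the class.

By Theorem 5, every test has an estimator $\hat L_F:\mathcal A^w\to[0,1]$ whose error on one block reaches $\eta$ with probability $O(\log k/\sqrt k)\le k^{-1/3}$, whatever the clean block. Put $\bar L_F=B^{-1}\sum_j\hat L_F(Z^{(j)})$. By (4),
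$$\Pr\big(|\bar L_F-[x,F]|>2\eta\big)\le\delta,\qquad\text{where }\ \delta=\big(ek^{-1/3}/\eta\big)^{\eta B}.\tag{12}$$

This suffices for a fixed table. A union bound over all tables, however, does not reach $M^{2k}=\theta n$. To cover that range we estimate the clean segments by approximate posterior means, and we show that the residuals are nearly orthogonal to all tables at once.

For a distribution $\nu$ on clean blocks, let $h_\nu(z)$ be the posterior mean of the indicator array of the clean segment, given the noisy block $z$. This is a test whose rows are probability vectors. Let $\mathcal H$ be the set of all $h_\nu$ for which $\nu$ is the empirical distribution of $R=\lceil k^2(Mq)^w\rceil$ words. The sampling step in the next proof is a soft covering argument, as in [12].

*Lemma 6:* If $M^{2k}\le\theta n$, then $|\mathcal H|\le e^B$. Moreover, for every clean sequence there is $h\in\mathcal H$ such that, for every test $F$,
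$$\frac1B\sum_j\Pr\big(|\langle x^{(j)}-h(Z^{(j)}),F(Z^{(j)})\rangle|>4\eta\big)\le k^{-1/3}.\tag{13}$$

*Proof:* By the choice of $m$, $(Mq)^w=O(n^{1-\kappa})$ for some $\kappa>0$. Since $k=O(\log n)$, (11) gives $\log|\mathcal H|\le Rw\log M\le B$ for large $n$.

Let $\nu$ be the empirical distribution of the $B$ clean blocks. Draw a block from $\nu$, and let $X$ be its segment and $Z$ the noisy block. The left side of (13) is a probability in this experiment.

Put $\Delta=\langle X,F(Z)\rangle-\hat L_F(Z)$. Then
$$\langle X-h_\nu(Z),F(Z)\rangle=\Delta-E[\Delta\mid Z],\qquad|E[\Delta\mid Z]|\le\eta+\Pr(|\Delta|\ge\eta\mid Z).$$
By Markov's inequality,
$$\Pr\big(|\langle X-h_\nu(Z),F(Z)\rangle|>3\eta\big)\le(1+1/\eta)\Pr(|\Delta|\ge\eta)=O(\log k/\sqrt k).\tag{14}$$

Let $\nu'$ be the empirical distribution of $R$ independent draws from $\nu$. Let $\mu$ and $\mu'$ be the output distributions of $\nu$ and $\nu'$. For each $z$, both $\mu'(z)$ and $\mu'(z)h_{\nu'}(z)$ are averages of $R$ independent terms. Their means are $\mu(z)$ and $\mu(z)h_\nu(z)$, and each term has mean squared norm at most $q^w\mu(z)$. Since $\|h_{\nu'}(z)\|\le1$, we have pointwise
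$$\mu\,\|h_\nu-h_{\nu'}\|\le\|\mu h_\nu-\mu'h_{\nu'}\|+|\mu-\mu'|.$$
Therefore
$$E\sum_z\mu(z)\|h_\nu(z)-h_{\nu'}(z)\|\le2\sum_z\sqrt{q^w\mu(z)/R}\le2\sqrt{(Mq)^w/R}\le2/k.$$

Fix a $\nu'$ attaining this bound and set $h=h_{\nu'}$. For every test $F$, the quantity $|\langle h_\nu(Z)-h(Z),F(Z)\rangle|$ exceeds $\eta$ with probability at most $2\sqrt M/(\eta k)$. Together with (14), this proves (13). ∎

The next lemma uses sample compression [13]. On most of the observed blocks, each $\psi$ acts like another one that is determined by a few of those blocks.

*Lemma 7:* Let $M^{2k}\le\theta n$ and let $h$ be as in Lemma 6. With probability at least $1-(8^B+1)\delta$, every $\psi$ satisfies $|[x-h,F_\psi]|\le8\eta$.

*Proof:* View $\psi$ as a point of the cube $[0,1]^D$, where $D=M^{2k+2}$, with the ordinary dot product and norm $|\cdot|$. Define $a_j\in\mathbb R^D$, a function of $Z^{(j)}$, by
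$$a_j\cdot\psi=\langle x^{(j)}-h(Z^{(j)}),F_\psi(Z^{(j)})\rangle.$$
On the cube, $|a_j\cdot\psi|\le1$.

Call block $j$ *regular* if its $\ell$ windows are distinct. In that case $|a_j|^2\le2/\ell$. By (3), a block is irregular with probability at most $\ell^2q^{2k+1}\le k^{-1/3}$. So, except with probability $\delta$, at most $\eta B$ blocks are irregular.

Let $\mathrm{clip}$ denote projection onto the cube. For $t\in\mathbb Z^B$, put
$$\psi_t=\mathrm{clip}\Big(\frac{\eta\ell}2\sum_jt_ja_j\Big).$$
We claim that for every $\psi$ there is $t$ with $\sum_j|t_j|\le\eta B$ such that
$$|a_j\cdot(\psi-\psi_t)|\le\eta\quad\text{for all regular }j.\tag{15}$$

To see this, consider the potential
$$\Phi(y)=\max_{\chi\in[0,1]^D}\big(\chi\cdot y-|\chi|^2/2\big)-\psi\cdot y.$$
It satisfies $\Phi(0)=0$ and $\Phi\ge-D/2$. Its gradient is $\mathrm{clip}(y)-\psi$, which is 1-Lipschitz. Start at $y=0$. While some regular $j$ has $|a_j\cdot(\psi-\mathrm{clip}(y))|>\eta$, add $\pm(\eta\ell/2)a_j$ to $y$, using the sign of that dot product. Each step changes $\Phi$ by at most
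$$-\frac{\eta\ell}2\,\eta+\frac12\Big(\frac{\eta\ell}2\Big)^2\frac2\ell=-\frac{\eta^2\ell}4.$$
The process stops within $2D/(\eta^2\ell)$ steps. By (11) and the choice of $\theta$, this is at most $\eta B$, which proves the claim.

There are at most $2^B\binom{2B}B\le8^B$ integer vectors $t$ with $\sum_j|t_j|\le\eta B$. Fix one, and condition on the blocks with $t_j\ne0$. Then $\psi_t$ is fixed, while the other blocks remain independent with their original laws. By (13) and (4), except with probability $\delta$, at most $\eta B$ of those other blocks have $|a_j\cdot\psi_t|>4\eta$.

Take a union bound over $t$. For any $\psi$, choose $t$ as in (15). Set aside the irregular blocks, the blocks with $t_j\ne0$, and the exceptional blocks just counted. These number at most $3\eta B$, and every remaining block has $|a_j\cdot\psi|\le5\eta$. Averaging gives the lemma. ∎

*Theorem 8:* For all $\tau,\epsilon\in(0,1)$ there are $c,\theta>0$ such that the following hold for all large $n$.

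(a) For all $2\le k\le n/4$, $\ p_{n,k}(\tau)\le\exp(-cn\log k/k)$.

(b) If $2kH\le(1-\epsilon)\log n$, the same bound holds for $\tilde p_{n,k}(\tau)$.

(c) If $M^{2k}\le\theta n$, the same bound holds for $\tilde p_{n,k}(\tau)$.

*Proof:* For bounded $k$, all three parts follow from (2). Let $k$ be large, and let $g$ be the table used by the denoiser. In each class we will estimate $[x,F_g]$ to within $8\eta+\sqrt{28M\eta}$, except with probability $16^B\delta$.

This is enough. Combine the class estimates with weights $\ell B/(n-2k)$. If all of them succeed, the total error, including the discarded remainder, is less than $\tau$. Also, for large $k$, (11) gives
$$(2m+1)16^B\delta\le k^{-\eta B/4}\le\exp\Big(-\frac{\eta}{96m}\,\frac{n\log k}k\Big)$$
in every class, so a union bound over the classes finishes the argument.

Part (a) now follows from (12).

For (b), let $Q^*$ be the output distribution of maximum entropy. Differentiating the entropy at $Q^*$ in the direction of a row of $\mathbf\Pi$ gives
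$$-\sum_c\mathbf\Pi(a,c)\log Q^*(c)\le H\qquad\text{for every }a.$$
Let $U$ be the set of windows whose probability under the product of $Q^*$ is at least $e^{-(2k+1)H(1+\epsilon/2)}$. Then $|U|=O(n^{1-\epsilon/2})$. By Hoeffding's inequality, any given noisy window lies outside $U$ with probability $e^{-\Omega(k)}$, uniformly in the clean sequence. So, except with probability $\delta$, at most $\eta B$ blocks contain a window outside $U$.

Let $g'$ equal $g$ on $U$ and $v$ elsewhere, and use the estimate $\bar L_{F_{g'}}$. There are at most $M^{|U|}\le e^B$ possible tables $g'$. By (12) and a union bound, the error is at most $3\eta$ except with probability $(e^B+1)\delta$.

For (c), we select a member of $\mathcal H$ by a minimum distance rule in the manner of [14]:
$$\hat h\in\arg\min_{h'\in\mathcal H}\ \max_{F\in\mathcal H}\big|\bar L_F-[h',F]\big|.$$
The estimate is $[\hat h,F_g]$, which depends only on the noisy sequence.

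Let $h$ be as in Lemma 6. By (13) and (4), each fixed test satisfies $|[x-h,F]|\le5\eta$ except with probability $\delta$. Combining this with (12), except with probability $2e^B\delta$ we have $|\bar L_F-[h,F]|\le7\eta$ for all $F\in\mathcal H$. On that event, $|[\hat h-h,F]|\le14\eta$ for all $F\in\mathcal H$. Taking $F=\hat h$ and $F=h$ gives
$$[\hat h-h,\hat h-h]\le28\eta.$$
By the Cauchy–Schwarz inequality, $|[\hat h-h,F_g]|\le\sqrt{28M\eta}$ for every table $g$. Lemma 7 bounds $|[x-h,F_g]|$ by $8\eta$, again for every table. The total failure probability is at most $(2e^B+8^B+1)\delta\le16^B\delta$. ∎

Theorems 3, 4 and 8, together with (10), give the results announced in the introduction.

*Corollary 9:* Let the channel be invertible with positive entries, let the loss be nondegenerate, and let $2\le k=k_n\le n/4$. Fix $\epsilon\in(0,1)$. For every sufficiently small fixed $\tau>0$,
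$$p_{n,k}(\tau)=e^{-\Theta(n\log k/k)},\qquad\tilde p_{n,k}(\tau)=\begin{cases}e^{-\Theta(n\log k/k)},&2kH\le(1-\epsilon)\log n,\\[0.5ex] \Theta(\log n/\sqrt n),&2kH\ge(1+\epsilon)\log n.\end{cases}$$
Furthermore, $p_{n,k}(\tau)$ decays super-polynomially for every $\tau>0$ if and only if $k=o(n)$. On a balanced channel, $\tilde p_{n,k}(\tau)$ does so if and only if $M^{2k}=o(n)$.

*Proof:* Only the two equivalences remain. The ratio of $n\log k/k$ to $\log n$ tends to infinity exactly when $n/k$ does, which gives the first. If $M^{2k}=o(n)$, Theorem 8(c) applies for every $\tau$. Otherwise $M^{2k}\ge\epsilon'n$ along a subsequence for some $\epsilon'>0$, and Theorem 4(b) applies there. ∎

## VI. A channel with zero entries

The bounds (1) and (2) hold for all invertible channels. At that level of generality, their exponent cannot be improved.

*Theorem 10:* Let $\mathcal A=\mathbb Z_5$, let $\mathbf\Pi(a,a)=\mathbf\Pi(a,a+1)=1/2$, and let $\Lambda$ be the Hamming loss. There are $\tau_0,C,k_0>0$ such that
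$$p_{n,k}(\tau_0)\ge e^{-Cn/k}\qquad\text{for }k_0\le k\le n/4.$$
For each $\epsilon\in(0,1)$ there are also $\tau_1,c>0$ such that $\tilde p_{n,k}(\tau_1)\ge c$ whenever $n$ is large and $5^{2k}\ge\epsilon n$.

*Proof:* The channel is balanced. It is invertible because its eigenvalues are $(1+\zeta)/2$ with $\zeta^5=1$.

We first show that the conclusion of Lemma 1 holds for uniform $P$, with $\gamma=1/8$ and with $\alpha$ a positive constant. Draw $R=\lceil(5/2)^b\rceil$ uniform codewords. A given $z$ can be produced by a fraction $(2/5)^b$ of all words. So the probability that exactly two codewords can produce $z$ tends to $1/(2e)$. Given this event, the two codewords $X,X'$, in order of their indices, are independent and uniform among those words.

Let $f(z)$ equal $X$ on $I(z)$ and $v$ elsewhere, and let $s(z)=\Lambda(X,f(z))$. If the event fails, let $f(z)$ be constantly $v$ and $s(z)=0$. On the event, $\Lambda(X',f(z))-s(z)$ is a sum of independent bounded terms with mean $|I(z)|/2\ge b/4$. It is at least $b/8$ with probability $1-o(1)$. In that case both probabilities in the term of (5) indexed by $z$ are at least $2^{-b}/R\ge5^{-b}/2$. Summing over $G$ and choosing a code gives a constant $\alpha$.

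The proof of Theorem 4(b) now gives the second assertion without change.

For the first assertion, follow the proof of Theorem 3, but count every word of $\{0,1\}^{r-1}\times\{2,3\}$ as a marker. Markers still cannot overlap. A uniform word of length $b$ contains one with probability at most $b(2/5)^r\le1/2$. The clean word $0^{r-1}2$ always produces a marker, so we can arrange $\Pr(\mathcal T)=1$. Lemma 2 gives $p_{n,k}(\gamma/48)\ge\alpha^{3n/k}$. ∎

On this channel, (1) has the optimal order of exponent when $k_0\le k=o(n/\log n)$, and so does (2) when $k\ge k_0$ and $kM^{2k}=o(n)$. Once $M^{2k}\ge\epsilon n$, some sliding-window-based denoisers admit no loss estimator that is consistent uniformly over clean sequences.

**Consequences for the DUDE.** On a doubly stochastic channel with positive entries, the coefficient $1/(2\log M)$ of $\log n$ in the range of [4, Theorem 2] cannot be raised by any estimator. For a general positive channel, the best coefficient is $1/(2H)$. A proof of super-polynomial concentration for the DUDE at longer windows must therefore use how the DUDE selects its table.

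**What remains.** For channels that are not balanced, we have located the threshold only to first order in $\log n$. We have not optimized the dependence on $\tau$, and we make no claim that the estimators of Section V are computationally efficient. It also remains to determine which channels with zero entries allow the gain of $\log k$ in the exponent.
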